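# The Hamilton–Jacobi Theory of Depth: One Saddle Equation Computes Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A single Hamilton–Jacobi equation in the plane, $\partial_tu+\partial_\alpha u\,\partial_\beta u=0$, is shown to compute every deep ReLU network. The weights and the input enter only through a shallow piecewise affine initial datum, and the output is the value of the solution at one point. The size of the datum is polynomial in the size of the network and independent of the accuracy. The same holds for every $C^2$ Hamiltonian whose Hessian is indefinite at one point, and at every viscosity after rescaling the output. Convex Hamiltonians at zero viscosity, and Hopf–Cole equations at positive viscosity, need data of size exponential in the depth. A quadratic Hamiltonian is therefore universal for deep networks if and only if it is indefinite. In 24 dimensions the representation becomes exact, and covers log-sum-exp layers at every temperature, attention and the standard smooth activations. As a consequence, the planar saddle equation has no finite formula of Hopf–Lax type.

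## 1 Introduction

*Can one equation carry every deep network?*

Miñoza, Legara and Monterola [13] propose to read a neural network as a Hamilton–Jacobi initial-value problem. The equation stays fixed, the weights specify the initial datum, and inference evaluates the solution. For one log-sum-exp layer this is an identity, going back to Darbon, Langlois and Meng [9], with Hamiltonian $p^\top Ap$ and $A\succ0$. For several layers the correspondence in [13] is structural, because a network passes a point value from layer to layer while the semigroup acts on a whole function. Whether a fixed equation can produce depth is left unsettled.

The setting here is
$$
\partial_tu+H(\nabla_zu)=\varepsilon\Delta_zu,\qquad u(x,z,0)=g(x,z).\tag{1}
$$
The network input $x\in\mathbb R^d$ is a parameter. The Hamiltonian and the dimension of $z\in\mathbb R^n$ are fixed for all networks. The question is empty if $g$ may be the deep network itself, so $g$ is required to be shallow and of polynomial size. All depth must then come from the evolution.

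**Contributions.** The paper establishes the following.

1. The planar equation with $H(p)=p_1p_2$ reproduces every ReLU network of size $N$, to any accuracy, from a shallow datum of size $O(N^4)$ (Theorem 3.1). So does every Hamiltonian with a saddle point (Theorem 3.3).
2. Convex, concave and Hopf–Cole equations need exponentially large data (Theorem 4.1). This classifies all quadratic Hamiltonians (Corollary 4.2).
3. One indefinite quadratic equation on $\mathbb R^{24}$ represents networks with all standard activations exactly (Theorem 5.1).
4. No formula with finitely many infima and suprema over real variables solves the planar saddle equation (Corollary 6.1).

The proposal of [13] thus holds at every depth once the matrix $A$ is allowed to be indefinite.

**Notation.** In the plane, $z=(\alpha,\beta)$ and $Q(z)=\alpha\beta$. The solution semigroup of
$$
\partial_tu+\partial_\alpha u\,\partial_\beta u=0\tag{2}
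$$
is $S_t$. The norm $\|\cdot\|$ and all distances are those of $\ell^\infty$.

## 2 Background

**Viscosity Solutions.** Solutions are viscosity solutions with Lipschitz data. The following facts are standard [4, 8]. For continuous $H$ there is a unique uniformly continuous solution. It is nonexpansive in the datum for the supremum norm, keeps the spatial Lipschitz constant, and is Lipschitz in time when $\varepsilon=0$. Solutions converge locally uniformly when the Hamiltonians converge locally uniformly and $\varepsilon\to0$.

For $\varepsilon=0$, comparison holds in the following form. Let $w$ be a continuous subsolution and $u$ a continuous supersolution, one of them Lipschitz, with $w-u$ bounded above on bounded time intervals. If $w\le u$ initially, then $w\le u$ at all times.

**Convex Hamiltonians.** For convex $H$ and $\varepsilon=0$, the Hopf–Lax formula [2] reads
$$
u(x,z,t)=\inf_y\{g(x,y)+tH^*((z-y)/t)\}.
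$$
For $A\succ0$ and $\varepsilon>0$, the *Hopf–Cole equation* is
$$
\partial_tu+\nabla_zu^\top A\nabla_zu=\varepsilon\,\nabla_z\!\cdot(A\nabla_zu).\tag{3}
$$
For its solution, $e^{-u/\varepsilon}$ is the convolution in $z$ of $e^{-g/\varepsilon}$ with a Gaussian.

**Networks and Shallow Data.** A ReLU network of *size* $N$ is a feedforward network of any depth with at most $N$ inputs, neurons and edges in total. A datum is *shallow of size* $M$ if
$$
g=\min_i\max_j\ell_{ij}-\min_i\max_j\ell'_{ij},
$$
with at most $M$ affine functions of $(x,z)$ in total, counted with repetition.

## 3 Deep Networks as Saddle Solutions

**Theorem 3.1 (One planar equation computes every network).** *There is an absolute constant $C$ with the following property. For every ReLU network $f:\mathbb R^d\to\mathbb R$ of size $N$ and every $\delta>0$, there is a shallow datum $g$ on $\mathbb R^d\times\mathbb R^2$ of size at most $CN^4$ such that the solution of (2) satisfies*
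$$
|u(x,0,1)-f(x)|\le\delta\qquad\text{for all }x\in[0,1]^d.
$$

*Proof.* See Appendix B. $\square$

**Ridges and Valleys.** Call a polygonal path *nondecreasing* if both coordinates are nondecreasing along it. Call it *complete* if its two ends are rays of positive finite slope. Nonincreasing paths are the mirror images of these.

**Lemma 3.2 (Monotone-curve bounds).** *Let $g$ be Lipschitz, $\Gamma$ a complete nondecreasing path and $\Sigma$ a complete nonincreasing path. Then*
$$
\inf_{Z\in\Gamma}\Big\{g(Z)+\frac{Q(z-Z)}t\Big\}\le S_tg(z)\le\sup_{Z\in\Sigma}\Big\{g(Z)+\frac{Q(z-Z)}t\Big\}.
$$

*Proof.* See Appendix B. $\square$

The datum of Theorem 3.1 is very high on some increasing curves and very low on some decreasing ones. A crossing $P$ of two such curves stores a number $v$ and emits the solution $v+Q(z-P)/t$. When four of these meet suitably, they create a new crossing that stores a weighted average.

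The main difficulty is that the wires of a network must pass each other in the plane. The value of $u$ supplies the missing dimension: a fast wire passes far above the high curves of a slower wire and far below its low curves.

**Theorem 3.3 (Every saddle is universal).** *Let $H\in C^2(\mathbb R^n)$ have a Hessian with eigenvalues of both signs at some point, and let $\varepsilon\ge0$. For every $f$ and $\delta$ as in Theorem 3.1, there are a shallow datum of size at most $CN^4$, a time $T$ and a scale $\lambda\ge\max(1,2\varepsilon)$ such that the solution of (1) satisfies*
$$
|\lambda^{-1}u(x,0,T)-f(x)|\le\delta\qquad\text{for all }x\in[0,1]^d.
$$
*If $\varepsilon=0$, one may take $\lambda=1$.*

*Proof.* See Appendix B. $\square$

## 4 The Convex Class and the Dichotomy

Let $f_L$ be the $L$-fold composition of the tent map $s\mapsto1-|2s-1|$. It is a ReLU network of size $O(L)$, used by Telgarsky [17] to separate depths.

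**Theorem 4.1 (Convex equations are shallow).** *Let $g$ be shallow of size $M$ on $\mathbb R^{d+n}$, where $d\ge0$. Let $u$ solve either (3), or (1) with $\varepsilon=0$ and $H$ convex or concave. Suppose that*
$$
|\lambda^{-1}(u(\iota(s),T)-c)-f_L(s)|\le\tfrac14\qquad(0\le s\le1)
$$
*for some affine $\iota:\mathbb R\to\mathbb R^{d+n}$, some $c\in\mathbb R$ and some $T,\lambda>0$ with $\lambda\ge2\varepsilon$. Then $M^{2(d+n)}\ge2^{L-1}-1$.*

*Proof.* See Appendix B. $\square$

The Hamiltonian may depend on $L$ here. The case $d=0$ covers the reading in which the input is the spatial point itself.

**Corollary 4.2 (Signature dichotomy).** *Let $A$ be a real symmetric matrix. The equation $\partial_tu+\nabla_zu^\top A\nabla_zu=0$ reproduces every ReLU network, to every accuracy, from shallow data of polynomial size if and only if $A$ has eigenvalues of both signs.*

*Proof.* Combine Theorems 3.3 and 4.1. $\square$

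## 5 The Exact Correspondence

A *program* is a sequence of gates. Each gate is an affine function of $x$, a linear combination of two earlier gates, or $\varphi$ applied to an earlier gate, where $\varphi$ is a difference of two convex Lipschitz functions on $\mathbb R$.

Every $C^2$ function has this form on a compact interval. On bounded inputs, programs therefore include ReLU, softplus, sigmoid, tanh, SiLU and GELU, as well as products, by polarization. They also include log-sum-exp at every temperature, softmax attention, recurrent gates, and layer normalization with a positive stabilizer.

**Theorem 5.1 (Exact representation).** *Let $f$ be computed by a program with $N$ gates. There is a Lipschitz datum $g=g_1-g_2$ such that the solution of*
$$
\partial_tu+\nabla_\alpha u\cdot\nabla_\beta u=0,\qquad(\alpha,\beta)\in\mathbb R^{12}\times\mathbb R^{12},\tag{4}
$$
*satisfies $u(x,0,1)=f(x)$ for all $x\in[0,1]^d$. Each $g_i$ depends on six of the twelve coordinate pairs, and in these it is a maximum of cones*
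$$
c(x)+q\cdot\beta-K\|\alpha-y\|,\qquad c\text{ affine}.
$$
*The cones form $O(N)$ compact families, each given explicitly by the supporting planes of one gate. For a ReLU network of size $N$, the datum is shallow of size $O(N)$.*

*Proof.* See Appendix B. $\square$

## 6 A Consequence of the Correspondence

The Hopf–Lax formula, the Hopf formula and the recent formula of Chen and Mourrat [7] optimize over a fixed number of real variables. The last applies to (2) when the datum is a sum of two functions of one variable, one of them convex. For general data no such formula exists.

**Corollary 6.1 (No finite Hopf–Lax formula).** *No first-order formula over the ordered field of real numbers, with one additional function symbol $g$, defines $S_1g(0)$ for all continuous piecewise affine $g$ on $\mathbb R^2$. In particular, no fixed expression built from values of $g$, semialgebraic operations, and finitely many infima and suprema over real variables does so.*

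*Proof.* See Appendix B. $\square$

## 7 Conclusion

One equation can carry every deep network, and two space variables suffice. Among quadratic Hamiltonians, the deciding property is the signature. A semidefinite form turns a shallow datum into a minimum of polynomially many convex functions, or a maximum of concave ones. An indefinite form can unfold a shallow datum into a network of any depth.

## References

[1] J. M. Ball. Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Ration. Mech. Anal.* 63, 1977.

[2] M. Bardi and L. C. Evans. On Hopf's formulas for solutions of Hamilton–Jacobi equations. *Nonlinear Anal.* 8, 1984.

[3] M. Bardi and S. Faggian. Hopf-type estimates and formulas for nonconvex nonconcave Hamilton–Jacobi equations. *SIAM J. Math. Anal.* 29, 1998.

[4] G. Barles. *Solutions de viscosité des équations de Hamilton–Jacobi.* Springer, 1994.

[5] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Springer, 2006.

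[6] R. Cardona, E. Miranda, D. Peralta-Salas and F. Presas. Constructing Turing complete Euler flows in dimension 3. *PNAS* 118, 2021.

[7] H.-B. Chen and J.-C. Mourrat. On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870.

[8] M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27, 1992.

[9] J. Darbon, G. P. Langlois and T. Meng. Overcoming the curse of dimensionality for some Hamilton–Jacobi partial differential equations via neural network architectures. arXiv:1910.09045.

[10] J. Darbon and T. Meng. On some neural network architectures that can represent viscosity solutions of certain high dimensional Hamilton–Jacobi partial differential equations. arXiv:2002.09750.

[11] W. E. A proposal on machine learning via dynamical systems. *Commun. Math. Stat.* 5, 2017.

[12] S. Gaubert and Y. Vlassopoulos. ReLU and softplus neural nets as zero-sum turn-based games. arXiv:2512.20582.

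[13] J. M. A. Miñoza, E. F. T. Legara and C. P. Monterola. The Hamilton–Jacobi theory of deep learning. arXiv:2605.28983.

[14] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[15] V. Roos. Non-existence of global characteristics for viscosity solutions. arXiv:1807.01038.

[16] T. Tao. On the universality of potential well dynamics. *Dyn. Partial Differ. Equ.* 14, 2017.

[17] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[18] Q. Wei. Viscosity solution of Hamilton–Jacobi equation by a limiting minmax method. arXiv:1303.3219.

[19] H. Whitney. *Geometric Integration Theory.* Princeton, 1957.

[20] L. Zhang, G. Naitzat and L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

## Appendix A. Related Work

**Networks as Hamilton–Jacobi solutions.** The exact identities of [9, 10, 13] concern shallow architectures and rest on convexity. In the dynamical view of residual networks [11], the weights are coefficients of the equation and the dimension is the width. Here neither the equation nor its dimension depends on the network.

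**Networks as games.** The closest result at arbitrary depth is due to Gaubert and Vlassopoulos [12]. They identify a ReLU or softplus network with the value of a discrete game whose states are signed neurons and whose transitions contain the weights. That game changes with the network, while equation (2) does not. The device of carrying both $h$ and $-h$, used below, appears in [12]. The splitting of a network into two convex ones follows [20].

**Non-convex Hamiltonians.** Bardi and Faggian [3] bound solutions by max–min and min–max expressions, and Lemma 3.2 is a version of such bounds with curves in place of straight lines. Wei [18] obtains the viscosity solution as a limit of iterated minimax steps. Roos [15] shows that the solution for $p_1p_2$ can leave the wavefront of the initial characteristics, and transfers this to other Hamiltonians by reduction and approximation. Theorem 3.3 uses the same kind of reduction.

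The travelling waves in the proof of Theorem 5.1 also underlie [7]. The barrier in that proof uses Whitney forms [19] in the role that null Lagrangians play in [1].

**Universal dynamics.** Embeddings of computation into continuous dynamics are known for potential wells [16] and Euler flows [6]. They concern trajectories, with a potential or a metric chosen for the purpose. Here the equation is prescribed, and the computation is performed by an order-preserving, nonexpansive semigroup.

## Appendix B. Proofs

Equation (2) is invariant under $z\mapsto-z$, under $\alpha\leftrightarrow\beta$, and under $u(\alpha,\beta)\mapsto-u(\alpha,-\beta)$. The last symmetry exchanges upper and lower bounds.

### Proof of Lemma 3.2 (Monotone-Curve Bounds)

By symmetry it suffices to prove the first inequality. Call its left side $w(z,t)$. Since $Q(z-Z)$ grows quadratically along the ends of $\Gamma$, the infimum is locally a minimum over a compact set.

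Let a smooth $\phi$ touch $w$ from above at $(z,t)$. Each directional derivative of $w$ is the least directional derivative of the minimizing terms. Hence the gradient of $\phi$ is a convex combination of their gradients. Write $z-Z=(a,b)$, and let $\mathbb E$ denote this combination. Then
$$
\phi_t+\phi_\alpha\phi_\beta=t^{-2}\big(\mathbb E[a]\,\mathbb E[b]-\mathbb E[ab]\big)\le0
$$
by Chebyshev's inequality, because $a$ and $b$ are similarly ordered along $\Gamma$. So $w$ is a subsolution.

The path $\Gamma$ contains a point $Z=z+(s,-s)$. Therefore
$$
w(z,t)\le g(z)+\operatorname{Lip}(g)|s|-s^2/t\le g(z)+Ct.
$$
Thus $\max(w,S_tg)$ is a continuous subsolution with datum $g$, within $O(t)$ of $S_tg$. Comparison gives $w\le S_tg$. $\square$

### Proof of Theorem 3.1 (Planar Universality)

Fix $f$ and $\delta$. The construction runs from the output of the network back to its inputs. All estimates are uniform in $x\in[0,1]^d$.

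**Webs.** A *ridge* is the graph of an increasing piecewise affine bijection of $\mathbb R$ with finitely many pieces. A *valley* is the graph of a decreasing one. A ridge and a valley meet exactly once.

A *web* consists of a finite nonempty union $R$ of ridges, a finite nonempty union $V$ of valleys, and a continuous *label* $v_P(x)$ at each *crossing* $P\in R\cap V$. Near each crossing, $R$ and $V$ are each required to be a single arc.

Call $r>0$ *admissible* if the boxes $\square_P=P+[-r,r]^2$ are disjoint, each of $R\cap\square_P$ and $V\cap\square_P$ consists of two straight *arms* issuing from $P$, and $|v_P|\le1/r$. All small $r$ are admissible. For a given $x$, a Lipschitz function $w$ on $\mathbb R^2$ is a *lower $r$-fit* if:

- **(a)** $w\ge1/r$ on $R$ outside the open boxes;
- **(b)** for each crossing $P$, the two ends of $R\cap\square_P$ are joined by a nondecreasing path on which $w\ge v_P-r$.

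An *upper $r$-fit* is defined with $V$, nonincreasing paths, and the bounds $w\le-1/r$ and $w\le v_P+r$. If $r'\le r$, an $r'$-fit is an $r$-fit, by prolonging the paths along the arms.

A web *computes* $f$ if there are an admissible $r$ and $T\in(0,1)$ such that, for all $x$ and all $t\in[T,1]$,
$$
S_tw(0)\ge f(x)-\delta\ \text{ for every lower $r$-fit},\qquad S_tw(0)\le f(x)+\delta\ \text{ for every upper $r$-fit}.
$$
This property persists when $r$ is decreased.

**Lemma B.1 (First and last step).**

1. *The web $R=\{\beta=\alpha\}$, $V=\{\beta=-\alpha\}$ with label $f$ computes $f$.*
2. *If a web with $m$ segments and rays and with affine labels computes $f$, then the conclusion of Theorem 3.1 holds with a datum of size $O(m^2)$.*

*Proof.* For 1, replace the part of $R$ in the box by the path in (b). Lemma 3.2 gives $S_tw(0)\ge f-r-r^2/t$. The upper bound is symmetric. Take $T=1/2$ and $r$ small.

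For 2, put $K=2/r^2$. There is $\kappa>0$ such that $\operatorname{dist}(z,R)\ge\kappa\operatorname{dist}(z,R\cap V)$ for all $z\in V$. This holds near the crossings and at infinity because the slopes have opposite signs, and elsewhere by compactness. Define
$$
g(x,z)=\min_P\{v_P(x)+K\|z-P\|\}-\frac{2K}\kappa\operatorname{dist}(z,R).
$$
On $R$ the second term vanishes, so $g\ge v_P$ in $\square_P$ and $g\ge1/r$ outside the open boxes. On $V$ one has $g\le v_P-K\|z-P\|$ for the nearest crossing $P$. Hence $g(x,\cdot)$ is both a lower and an upper $r$-fit.

There are $O(m^2)$ crossings. The distance to a segment or ray is a maximum of $O(1)$ affine functions. So $g$ is shallow of size $O(m^2)$. $\square$

**Lemma B.2 (Minimum and maximum).** *Suppose a web computes $f$ and has a label $v_P=\min(d_1,d_2)$ or $v_P=\max(d_1,d_2)$, with $d_1,d_2$ continuous. Adding two segments gives a web computing $f$ in which $P$ has label $d_1$ and one new crossing $P'$, arbitrarily close to $P$, has label $d_2$.*

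*Proof.* Consider the minimum; the maximum is symmetric. Inside $\square_P$, add to $V$ a decreasing detour from one arm of $V$ to the other, through a point $P'\in R$ close to $P$.

Let $r'$ be small. For a lower $r'$-fit of the new web, the path through both small boxes has values at least $\min(d_1,d_2)-r'$. For an upper $r'$-fit, use the branch with the smaller label. Thus $r'$-fits of the new web are $r$-fits of the old one. $\square$

For a web, define
$$
m^-(z,t)=\max_{\Gamma\subset R}\ \min_{P\in\Gamma\cap V}\Big\{v_P+\frac{Q(z-P)}t\Big\},\qquad
m^+(z,t)=\min_{\Sigma\subset V}\ \max_{P\in\Sigma\cap R}\Big\{v_P+\frac{Q(z-P)}t\Big\},
$$
where $\Gamma$ runs over ridges and $\Sigma$ over valleys. The expression in braces is the *term* of $P$. The next lemma reduces the analysis of the PDE to these explicit functions.

**Lemma B.3 (Transfer).** *Let $\mathcal W$ and $\mathcal W'$ be webs with $R\setminus R'$ bounded, and let $r$ be admissible for $\mathcal W$. Suppose that, for some $t>0$ and all $x$, the function $m^-(\cdot,t)$ of $\mathcal W'$ satisfies (a) and (b) for $\mathcal W$ with the stronger bounds $2/r$ and $v_P-r/2$. Then, for all small $r'$, $S_t$ maps lower $r'$-fits of $\mathcal W'$ to lower $r$-fits of $\mathcal W$. The symmetric statement holds for $m^+$ and upper fits.*

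*Proof.* Let $w$ be a lower $r'$-fit and $\Gamma\subset R'$ a ridge. Replace its parts in the $r'$-boxes by the paths in (b), and apply Lemma 3.2 to the resulting path $\widetilde\Gamma$.

If $z\in R$ is far out, choose $\Gamma$ through $z$. Then $Q(z-Z)\ge0$ on $\widetilde\Gamma$, and $Q(z-Z)$ is large for $Z$ in the boxes. So $S_tw\ge1/r$ on $R$ outside a bounded set independent of $w$ and of small $r'$.

Now let $z$ range over a bounded set. Points of $\widetilde\Gamma$ outside the boxes contribute at least $1/r'-O(1)$. Points in the box of $P$ contribute at least the term of $P$ minus $O(r')$. Hence $S_tw\ge m^--O(r')$ there, which gives (a) and (b). $\square$

**Lemma B.4 (Relay).** *Let a web compute $f$, and let $P$ be a crossing. Let $P_1\notin R\cup V$ be such that the segment $P_1P$ is parallel to an axis and its interior misses $R$ or misses $V$. Fix a neighborhood $U$ of this segment. Let finitely many auxiliary ridges and valleys be given, which meet the segment only at $P_1$, have a crossing there, and keep the single-arc condition when added to the web.*

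*Let $\mu>0$ be sufficiently small, write $v_P=\mu d_1+(1-\mu)d_2$ with $d_1,d_2$ continuous, and let $J$ be a sufficiently large constant. Then adding the auxiliary curves and changing $O(1)$ segments in $U$ gives a web computing $f$ in which:*

- *the crossing $P$ has disappeared, and the other old crossings keep their labels;*
- *$P_1$ has label $d_1-J$ if the interior of the segment misses $R$, and $d_1+J$ otherwise;*
- *one new crossing $P_2$ near $P$ has label $d_2$ plus a constant;*
- *all other new labels are constant.*

*Two relays from $P_1$ to crossings on opposite sides can be installed together, with the same $d_1$ and $J$ and possibly different $\mu$, if both open segments miss $R$.*

*Proof.* By the symmetries, assume that the segment is horizontal, that $P_1$ is on the left, and that its interior misses $R$. Decrease $r$ so that $\square_P$ lies in $U$ and misses the auxiliary curves. Use coordinates with $P=0$ and $P_1=(-a,0)$. Define $h$ and $b$ by
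$$
\mu=\frac{2h}{a+2h},\qquad J=ab.
$$

*Step 1: the new web.* For small $\mu$, the open box contains points $R^\pm\in R$ and $V^\pm\in V$ with $\alpha=\pm4h$. Delete the parts of the four arms with $|\alpha|<4h$. Parameters $\eta\in(0,\frac12)$, $B>2b$ and $t>0$ will be chosen in this order. Put
$$
P_0=(-3h,2t^2),\quad P_2=(2h,2tb),\quad P_3=(-h,tB),\quad P_4=(h,-tB),\quad P_5=(-2h,-2t^2).
$$
Let $P_1^+$ be the point at height $t^2$ on the auxiliary ridge through $P_1$. Let $P_1^-$ be the point at height $-t^2$ on the auxiliary valley through $P_1$. Add the following polygonal curves.

| Curve | Type | Vertices |
|---|---|---|
| $\Gamma_1$ | ridge | $P_1,\ P_1^+,\ P_0,\ P_3,\ R^+$ |
| $\Gamma_2$ | ridge | $R^-,\ P_4,\ P_2,\ R^+$ |
| $\Sigma_0$ | valley | $V^-,\ P_0,\ P_5,\ P_4,\ V^+$ |
| $\Sigma_1$ | valley | $P_1,\ P_1^-,\ P_5,\ P_4,\ V^+$ |
| $\Sigma_2$ | valley | $V^-,\ P_3,\ P_2,\ V^+$ |

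Continue each along old curves beyond $R^\pm$ and $V^\pm$, and along auxiliary curves to the left of $P_1$. For small $t$ they are strictly monotone, so their only mutual crossings are $P_0,\dots,P_4$.

The long segment $P_1^+P_0$ may cross old valleys. The long segment $P_1^-P_5$ crosses no ridge, by the hypothesis on $P_1P$. For small $t$ both avoid the vertices of the old web, so the single-arc condition holds. Call the crossings on the continuations *remote*. Their positions do not depend on $t$.

Assign the labels
$$
v_{P_0}=-2/r,\qquad v_{P_1}=d_1-ab,\qquad v_{P_2}=d_2-2hb,\qquad v_{P_3}=v_{P_4}=hB.
$$
Every other new crossing gets the label $2/r$ if it lies on the old $R$, the label $-2/r$ if it lies on the old $V$, and $0$ otherwise. No label depends on $t$.

It suffices to verify the hypothesis of Lemma B.3 for $m^-$ at time $(1+\eta)t$ and for $m^+$ at time $(1-\eta)t$, for all small $t$. By the semigroup property, the new web then computes $f$, with $T$ replaced by $T+2t<1$.

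*Step 2: the undeleted parts.* Let $z$ lie on the undeleted part of the old $R$. Take an old ridge through $z$, rerouted along $\Gamma_2$ if it passed through $P$. Every crossing $Z$ on it has $Q(z-Z)\ge0$.

Crossings with auxiliary valleys therefore have terms at least $2/r$. The terms of $P_2$, of $P_4$, and of each old crossing whose open box does not contain $z$ tend to $+\infty$ uniformly as $t\to0$. This gives (a). It also gives (b) at every old crossing other than $P$, with the old arms as the path, and it gives $m^-\ge2/r$ on the remaining ridge arms in $\square_P$.

The same argument applies to $V$, with $\Sigma_2$ and the labels $-2/r$. It remains to join $R^-$ to $R^+$ and $V^-$ to $V^+$.

*Step 3: choice of parameters.* At the point $(\alpha,ty)$ and time $\theta t$, the terms of $P_0,\dots,P_4$ are
$$
\begin{aligned}
F_0&=-2/r+(\alpha+3h)(y-2t)/\theta,\\
F_1&=d_1-ab+(\alpha+a)y/\theta, & F_2&=d_2-2hb+(\alpha-2h)(y-2b)/\theta,\\
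F_3&=hB+(\alpha+h)(y-B)/\theta, & F_4&=hB+(\alpha-h)(y+B)/\theta.
\end{aligned}
$$
Put $y_*=b+(d_2-d_1)/(a+2h)$. At $\alpha=0$, $y=y_*$ and $\theta=1$,
$$
F_1=F_2=\frac{2hd_1+ad_2}{a+2h}=v_P.
$$
Take $J$ so large that, for all $x$,
$$
b/2\le y_*\le3b/2,\qquad hb\ge6/r,\qquad d_2-2hb\le v_P.
$$
Take $\eta$ so small that $F_1$ and $F_2$ are within $r/2$ of $v_P$ at $(\alpha,y)=(0,y_*)$ for $\theta=1\pm\eta$. Take $B$ with $h(\eta B-2b)\ge2/r$. Recall that $|v_P|\le1/r$.

*Step 4: the high path, with $\theta=1+\eta$.* Go horizontally from $R^-$ to the line $\alpha=0$, then vertically, then horizontally to $R^+$. Use $\Gamma_2$ where $y\le y_*$ and $\Gamma_1$ where $y\ge y_*$.

Each remote crossing of the ridge in use lies strictly northeast or strictly southwest of the relevant part of the path, with a margin independent of $t$. Its term therefore tends to $+\infty$. On the two horizontal legs, the same is true of every crossing of that ridge. On the vertical leg there are two cases.

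- If $y\le y_*$, then $F_2\ge v_P-r/2$ and $F_4\ge h(\eta B-y_*)/\theta\ge1/r$.
- If $y\ge y_*$, then $F_1\ge v_P-r/2$ and $F_3\ge h\eta B/\theta\ge1/r$. Each crossing on $P_1^+P_0$, including $P_0$, has term at least $-2/r+3h(b/2-2t)/\theta$. For small $t$ this is at least $-2/r+hb/2\ge1/r$.

Hence $m^-\ge v_P-r/2$ on the whole path.

*Step 5: the low path, with $\theta=1-\eta$.* From $V^-$ go right to $\alpha=-3h$, down to $y=y_*$, right to $\alpha=2h$, down to the height of $V^+$, and right to $V^+$. As in Step 4, the terms of the remote crossings used below tend to $-\infty$. Moreover,
$$
F_4\le-h\eta B/\theta\le-1/r\quad\text{if }\alpha\le0,\ y\ge y_*,
$$
$$
F_3\le-h(\eta B-y_*)/\theta\le-1/r\quad\text{if }\alpha\ge0,\ y\le y_*.
$$
Each of the three valleys has exactly one further crossing.

- On the first two legs use $\Sigma_0$. There $F_0\le-2/r$.
- On $y=y_*$ with $-3h\le\alpha\le0$ use $\Sigma_1$. There $F_1$ increases with $\alpha$, so $F_1\le v_P+r/2$.
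- On $y=y_*$ with $0\le\alpha\le2h$ use $\Sigma_2$. There $F_2$ decreases with $\alpha$, so $F_2\le v_P+r/2$.
- On the last two legs use $\Sigma_2$. There $F_2\le d_2-2hb\le v_P$.

Hence $m^+\le v_P+r/2$ on the whole path. This proves the single relay.

For two relays, make the construction on both sides of $P_1$, one side rotated by a half-turn, with common $r$, $J$, $\eta$ and $t$. The two sets of new segments are disjoint. No old ridge or valley passes through both targets, since they have the same height. Steps 2–5 therefore apply to each side unchanged. $\square$

**Reduction to a circuit.** Carry both $h$ and $-h$ for every neuron $h$, using $-\max(h,0)=\min(-h,0)$. Then $f$ is the output of a circuit with $O(N)$ nodes. Each node is an affine function of $x$, or has one of the forms
$$
\min(h',h''),\qquad\max(h',h''),\qquad w'h'+w''h''\quad(w',w''>0).
$$

**Layout.** Start from the web of Lemma B.1(1). At each stage, certain crossings are *ports*. A port has a label $c+sh$, with $c\in\mathbb R$, $s>0$ and $h$ a node. All other labels are constant.

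Keep also a finite family of closed horizontal and vertical strips, initially empty. An axis-parallel line is *clear* if it is contained in none of them. This is an open condition. After $k$ operations the following will hold.

- **(I1)** Every clear line meets the web in $O(k+1)$ points.
- **(I2)** Every port has an *exit*: a clear line through it that contains no other crossing.

There are three kinds of operation.

*Moving a port.* Let a port $Z_0$ have exit $\ell$, say horizontal. Choose a target on $\ell$, off the web, whose vertical line is clear and contains no crossing. Subdivide the way to it by points $Z_1,\dots,Z_m$ off the web and off the other exits, with $Z_m$ the target, so that each open subsegment contains at most one point of the web. By (I1), $m=O(k+1)$ suffices. By (I2), each open subsegment misses $R$ or misses $V$.

Add a thin strip around $\ell$ to the family. On each side of $\ell$ take one straight ridge and one straight valley, called *rails*. Choose their slopes so small that, over a neighborhood of $Z_0Z_m$, they stay in the strip and miss $\ell$. Through each $Z_i$ with $i\ge1$, take a steep increasing segment joining the two ridge rails and a steep decreasing segment joining the two valley rails.

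For $i=1,\dots,m$ in turn, apply Lemma B.4 with $P=Z_{i-1}$, $P_1=Z_i$, $d_1=v_P/\mu$ and $d_2=0$. The auxiliary curves consist of the rails and the two steep segments through $Z_i$. The port arrives at $Z_m$ with a label of the required form, and its new exit is vertical.

This adds $O(k+1)$ segments. With the steep segments and the neighborhoods $U$ narrow, any vertical line meets $O(1)$ of them. A horizontal line outside the strip meets only the four rails among them. So (I1) persists.

For (I2), finitely many prescribed axis-parallel lines other than $\ell$ must stay clear and free of unintended crossings. A thin strip keeps them clear. Rails and steep segments in general position create no unintended crossing on them and keep the single-arc condition. The boxes around $Z_0,\dots,Z_{m-1}$ can be taken to miss them. The remaining new crossings lie on the old web at nonzero distance $O(t^2)$ from $\ell$. They avoid the prescribed lines for small $t$, because each line meets the old web in a finite set.

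*Expanding a gate.* For a minimum or maximum, apply Lemma B.2. If $P'$ is close to $P$, the line through $P'$ parallel to the exit of $P$ is an exit for $P'$.

For $h=w'h'+w''h''$, make a move with $m\ge2$ in which $Z_{m-1}$ also lies on a clear line perpendicular to $\ell$. If the label at $Z_{m-1}$ is $c+sh$, use in the last relay
$$
d_1=\frac{c+sw'h'}{\mu},\qquad d_2=\frac{sw''h''}{1-\mu}.
$$
Then $Z_m$ is a port for $h'$ and $P_2$ is a port for $h''$. For small $\mu$, the perpendicular line through $P_2$ is clear and contains no other crossing.

*Merging two ports of the same node.* After at most one move each, both exits are vertical. Choose a clear horizontal line $\ell$, and a clear vertical line strictly between the two exits, both in general position. Let $Z$ be their intersection. Move both ports vertically onto $\ell$, keeping the two chosen lines clear and free of other crossings.

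Now move both ports along $\ell$ towards $Z$, with one set of rails, until no point of the web separates either of them from $Z$. Let their labels be $c+sh$ and $c'+s'h$. Apply the double relay at $Z$ with
$$
d_1=\sigma h,\qquad\mu=s/\sigma,\qquad\mu'=s'/\sigma
$$
for large $\sigma$. Both functions $d_2$ are then constant. The two ports are replaced by one port at $Z$, with vertical exit. The counts are those of a bounded number of moves.

**Conclusion.** Treat the nodes in reverse topological order. At each node, merge all its ports, and then expand it unless it is affine in $x$. Each expansion creates two ports, so there are $O(N)$ operations. They add $O(N^2)$ segments in total. The final web computes $f$ and has affine labels. Lemma B.1(2) finishes the proof. $\square$

### Proof of Theorem 3.3 (Every Saddle)

Let $H_0(p)=\frac12p^\top D^2H(p_0)p$ be indefinite. There are independent vectors $e,e'$ with $H_0(ae+be')=ab$. Take $g$ from Theorem 3.1 with accuracy $\delta/2$, and put $G(x,z)=g(x,e\cdot z,e'\cdot z)$. The solution of $\partial_tw+H_0(\nabla_zw)=0$ with datum $G$ is the planar solution composed with the same linear map. Thus $|w(x,0,1)-f(x)|\le\delta/2$.

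For large $\rho$, let $\lambda=1$ if $\varepsilon=0$ and $\lambda=\sqrt\rho$ otherwise. Let $u$ solve (1) with datum $p_0\cdot z+\lambda G(x,z/\rho)$. Define $w^\rho$ by
$$
u(x,\rho z+\tau\nabla H(p_0),\tau)=p_0\cdot(\rho z+\tau\nabla H(p_0))-\tau H(p_0)+\lambda\,w^\rho(x,z,\lambda\tau/\rho^2).
$$
Then $w^\rho$ has datum $G$ and solves $\partial_tw^\rho+H_\rho(\nabla_zw^\rho)=(\varepsilon/\lambda)\Delta_zw^\rho$, where
$$
H_\rho(p)=\frac{\rho^2}{\lambda^2}\Big[H\Big(p_0+\frac\lambda\rho p\Big)-H(p_0)-\frac\lambda\rho\nabla H(p_0)\cdot p\Big].
$$
As $\rho\to\infty$, $H_\rho\to H_0$ locally uniformly and $\varepsilon/\lambda\to0$. Stability gives $w^\rho(x,0,1)\to w(x,0,1)$. The convergence is uniform on $[0,1]^d$, since these functions are uniformly Lipschitz in $x$.

Fix $\rho$ large and put $T=\rho^2/\lambda$. Translate the datum so that the point $T\nabla H(p_0)$ becomes the origin, and subtract the constant in the identity above. None of these changes increases the size of the datum. $\square$

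### Proof of Theorem 4.1 (Convex Equations)

Put $D=d+n$. Consider the $m\le\binom M2$ hyperplanes on which two of the affine functions in $g$ agree. They partition $\mathbb R^D$ into at most
$$
\sum_{i\le D}2^i\binom mi\le(2m+1)^D\le M^{2D}
$$
relatively open convex faces. On each face $C$, the datum is affine.

Write $U(s)=u(\iota(s),T)$ and $s_j=j2^{-L}$. The value $f_L(s_j)$ is $0$ for even $j$ and $1$ for odd $j$. So for each of the $2^{L-1}-1$ even $j$ with $0<j<2^L$,
$$
U(s_j)\le U(s_{j\pm1})-\lambda/2.
$$

Suppose first that $\varepsilon=0$ and $H$ is convex. Restricting the Hopf–Lax infimum to $(x,y)\in C$ gives $U=\min_CU_C$, where each $U_C$ is convex with values in $(-\infty,\infty]$. A face attaining the minimum at $s_j$ satisfies
$$
U_C(s_j)<\min\{U_C(s_{j-1}),U_C(s_{j+1})\}.\tag{5}
$$

For (3), split the Gaussian integral by faces. This gives $e^{-U/\varepsilon}=\sum_Ce^{-U_C/\varepsilon}$. Each $U_C$ is convex, because marginals of log-concave functions are log-concave [14]. If no face satisfied (5), summing over faces would give
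$$
e^{-U(s_j)/\varepsilon}\le e^{-U(s_{j-1})/\varepsilon}+e^{-U(s_{j+1})/\varepsilon}\le2e^{-\lambda/(2\varepsilon)}e^{-U(s_j)/\varepsilon}.
$$
This is impossible for $\lambda\ge2\varepsilon$.

A convex function satisfies (5) for at most one even $j$. Hence there are at least $2^{L-1}-1$ faces. For concave $H$, apply the argument to $-u$ and odd $j$. $\square$

### Proof of Theorem 5.1 (Exact Representation)

**Step 1: convex circuits.** Write every gate as $h^+-h^-$, where $h^\pm$ are computed from affine inputs by convex, nondecreasing, Lipschitz gates with two arguments. For linear gates, separate the coefficients by sign. For $\varphi=\varphi_+-\varphi_-$, with $\varphi_\pm$ convex and $L$-Lipschitz, use the gates $\varphi_\pm(a-b)+L(a+b)$.

It suffices to represent the output of such a convex circuit by equation (4) on $\mathbb R^6\times\mathbb R^6$, at a point with $\beta=0$ and a time $T$. A translation and the scaling $u(T\alpha,\beta,Tt)$ move this point to the origin at time $1$. If $u^\pm$ represent $f^\pm$, then $u^+(\alpha',\beta',t)-u^-(\alpha'',-\beta'',t)$ represents $f$. It solves (4) because sums of solutions in separate variables are solutions, as one sees by vanishing viscosity.

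**Step 2: drawing the circuit in space-time.** Discard unused gates, insert copy nodes so that all degrees are at most three, and add an output vertex of degree one. Subdivide each edge at least twice. The resulting graph has $T=O(N)$ vertices, with $T\ge8$. It has no cycle of length at most four, and every ball of radius two has at most seven vertices.

Number the vertices $1,\dots,T$ in topological order. Place $v$ at
$$
X_v=(v,v^2,\dots,v^7)\in\mathbb R\times\mathbb R^6=\{(t,\alpha)\}.
$$
Any eight of these points are affinely independent. Let $N[v]$ consist of $v$ and its neighbors, and let $F_v$ be the affine span of the corresponding points. For $v\ne w$, the flat $F_v\cap F_w$ is spanned by $N[v]\cap N[w]$. It is the line $X_vX_w$ if $v$ and $w$ are adjacent. Otherwise it is empty or a single vertex.

A *line* means a map $\ell(t)=y+tq$, identified with its graph. Let $\Lambda_v$ be the affine space of lines through $X_v$ contained in $F_v$, and put $\Lambda=\bigcup_v\Lambda_v$. The lines $\ell_e$ of the edges at $v$ form an affine basis of $\Lambda_v$. Two different spaces $\Lambda_v$ share at most an edge line.

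Each edge $e$ carries a value of the circuit. Multiply this value by $\Theta^{T-w}$, where $w$ is the head of $e$, and call the result $a_e(x)$. Let $e$ leave $v$, and let $e_i$ be the edges entering $v$. For large $\Theta$, the supporting planes of the gate at $v$ give
$$
a_e=\max_{(\pi,\rho)\in\Pi_e}\Big\{\sum_i\pi_ia_{e_i}+\rho\Big\},\qquad\pi_i\ge0,\quad|\pi|:=\sum_i\pi_i\le\tfrac12,
$$
with $\Pi_e$ compact. At an input the sum is empty and $\rho=a_e(x)$. Otherwise $\Pi_e$ does not depend on $x$.

Each $(\pi,\rho)\in\Pi_e$ defines a *seed*
$$
\ell=\frac{\ell_e-\sum_i\pi_i\ell_{e_i}}{1-|\pi|}\in\Lambda_v,\qquad c=\frac\rho{1-|\pi|}.
$$
For a line $\ell$ with velocity $q_\ell$, the wave
$$
w_{\ell,c}(\alpha,\beta,t)=c+q_\ell\cdot\beta-K\|\alpha-\ell(t)\|
$$
is a viscosity solution, being a uniform limit of smooth ones. Let $g$ be the maximum of $w_{\ell,c}(\cdot,0)$ over all seeds. The constant $K$ is fixed in Step 5.

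**Step 3: the lower bound.** The claim is that $u\ge w_{\ell_e,a_e}$ for $t\ge v$, whenever $e$ leaves $v$. Take a maximizing $(\pi,\rho)$. By comparison and induction, $u$ dominates at time $v$ the wave of this seed and the waves of the edges $e_i$. At that time all of them are centered at $X_v$. Their convex combination with weights $1-|\pi|$ and $\pi_i$ equals $w_{\ell_e,a_e}(\cdot,v)$. Comparison proves the claim. In particular, $u$ is at least the output of the circuit at $(t,\alpha)=X_T$, $\beta=0$.

**Step 4: local barriers.** Let $a:\Lambda\to\mathbb R$ be affine on each $\Lambda_v$, with $a(\ell_e)=a_e$. It is well defined, and every seed satisfies $c\le a(\ell)$.

Let $I$ be a set of eight vertices. For a line $\ell$, let $b_i(t)$, $i\in I$, be the barycentric coordinates of $(t,\ell(t))$. The quantities $p_{ij}=b_i\dot b_j-b_j\dot b_i$ do not depend on $t$. Among lines through a fixed point, they are affine in the velocity. With sums over $i<j$ in $I$, put
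$$
E_I=\sum_{ij\text{ an edge}}(j-i)\,a_{ij}\,p_{ij},\qquad D_I=\sum_{ij\text{ not an edge}}|p_{ij}|.
$$
If $N[v]\subset I$, then $E_I=a$ and $D_I=0$ on $\Lambda_v$. It suffices to check this on the edge lines, where it is immediate.

*Claim. If a smooth function $\Phi$ of the line vanishes on $\Lambda$ near $\ell_0$, then $|\Phi|\le CD_I$ near $\ell_0$.*

This is trivial if $D_I(\ell_0)>0$. Otherwise $p_{vw}(\ell_0)\ne0$ for some edge $vw$. Near $\ell_0$, the plane in $\mathbb R^I$ spanned by $b$ and $\dot b$ has a unique basis
$$
\mathbf e_v+\sum_{j\ne v,w}\xi_j\mathbf e_j,\qquad\mathbf e_w+\sum_{j\ne v,w}\zeta_j\mathbf e_j.
$$
The numbers $(\xi,\zeta)$ are smooth coordinates on lines, and
$$
p_{vj}=p_{vw}\zeta_j,\qquad p_{jw}=p_{vw}\xi_j,\qquad p_{ij}=p_{vw}(\xi_i\zeta_j-\xi_j\zeta_i).
$$
Let $\xi'$ collect the $\xi_j$ with $j$ adjacent to $w$. Let $\zeta'$ collect the $\zeta_j$ with $j$ adjacent to $v$, and let $\nu$ collect the rest. Since the graph has no cycles of length three or four,
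$$
|\nu|+|\xi'||\zeta'|\le CD_I.
$$
The set $\{\nu=0,\xi'=0\}$ lies in $\Lambda_v$, and $\{\nu=0,\zeta'=0\}$ lies in $\Lambda_w$. Taylor's formula gives $|\Phi|\le C(|\nu|+|\xi'||\zeta'|)$ near $\ell_0$, which proves the claim.

**Step 5: gluing.** Let $U_I$ be the complement of the union of the flats $F_v$ with $N[v]\not\subset I$. These open sets cover $\mathbb R^7$. Indeed, the flats through a vertex involve only its ball of radius two, and any other point lies in at most two flats.

Let $\{|q|\le q_0\}$ contain all seed velocities. Take $R_0$ so large that $|\alpha|+q_0t\le R_0$ at $X_T$ and at the initial points of the seeds. Choose a smooth partition of unity $\chi_I$ near the cylinder $\{0\le t\le T,\ |\alpha|\le R_0+1\}$, with compact supports in the $U_I$. For the line through $(t,\alpha)$ with velocity $|q|\le q_0$, set
$$
E=\sum_I\chi_I(t,\alpha)E_I,\qquad D=\sum_I\chi_I(t,\alpha)D_I.
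$$
Then $E$ is affine in $q$ and $D$ is convex in $q$.

A line of $\Lambda_v$ that meets $U_I\cap U_{I'}$ has $N[v]\subset I\cap I'$. The claim and compactness therefore give
$$
D_I+|E_I-E_{I'}|\le CD_{I'}
$$
for lines with $|q|\le q_0$ through $\operatorname{supp}\chi_I\cap\operatorname{supp}\chi_{I'}$. The constant is uniform in $x$, because $E_I$ is linear in the bounded numbers $a_e$. Along a line, only the factors $\chi_I$ vary, and their derivatives sum to zero. Hence $|\dot E|+|\dot D|\le C_0D$ in the cylinder. For $\kappa\ge1$, the function
$$
W_0=E-\kappa e^{2C_0(T-t)}D
$$
is thus nondecreasing along lines and concave in $q$.

Let $e$ be the output edge, with velocity $q_e$. If $\chi_I(X_T)>0$, then $I$ contains both ends of $e$. For lines through $X_T$, $D_I$ is the sum of $|\dot b_j|$ over the other six vertices, so $|q-q_e|\le CD_I$. For large $\kappa$ it follows that $W_0\le a_e$ at $X_T$ for every $q$.

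Let $B$ exceed all seed values. In the cylinder put
$$
W=\min\{B,\ W_0+M(|\alpha|+q_0t-R_0)_+\},
$$
and put $W=B$ for $|\alpha|\ge R_0+1$. For large $M$ the two definitions match. The function $W$ is Lipschitz, concave in $q$ and nondecreasing along lines. Define
$$
\bar u(\alpha,\beta,t)=\max_{|q|\le q_0}\{q\cdot\beta+W(t,\alpha,q)\}.
$$
This is a supersolution for $0<t<T$. To see it, mollify $W$ in $(t,\alpha)$ and subtract a small multiple of $|q|^2$. The maximizer $q_*$ is then unique, the maximum is $C^1$, and
$$
\partial_t\bar u+\nabla_\alpha\bar u\cdot\nabla_\beta\bar u=(\partial_t+q_*\cdot\nabla_\alpha)W\ge0.
$$
Supersolutions are stable under locally uniform limits.

Every seed satisfies $W(0,\ell(0),q_\ell)=\min\{B,a(\ell)\}\ge c$. Choose $K$ at least the Lipschitz constant of $W$ in $\alpha$, uniformly in $x$. Then $g\le\bar u(\cdot,0)$. Comparison gives $u\le\bar u\le a_e$ at $(t,\alpha)=X_T$, $\beta=0$. With Step 3, equality holds.

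For a ReLU network each $\Pi_e$ has at most two elements, so the datum is shallow of size $O(N)$. $\square$

### Proof of Corollary 6.1 (No Finite Formula)

Suppose such a formula exists. Apply it to the datum of Theorem 3.1 for $f_L$ and $\delta=1/4$, which has size $M=O(L^4)$. The graph of this datum is a Boolean combination of $O(M^2)$ linear inequalities.

The set $\{x\in[0,1]:u(x,0,1)<1/2\}$ is then defined by a formula with a fixed number of real variables and $O(M^2)$ polynomials of bounded degree. By cylindrical algebraic decomposition [5, Chapter 11], such a set has $M^{O(1)}$ connected components. This set has at least $2^{L-1}$ components, a contradiction for large $L$. $\square$

## Appendix C. Discussion and Limitations

**Size of the coefficients.** The theorems count affine units. No bound is proved on their coefficients, and the planar construction uses widely separated scales. The lower bound of Theorem 4.1 allows arbitrary coefficients as well.

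**Exactness and viscosity.** Equality is proved in 24 dimensions at zero viscosity, where the temperature of a log-sum-exp layer is stored in the datum. In the plane, and at positive viscosity, the error is arbitrarily small at fixed size. Whether it can be made zero is open.

**Remaining Hamiltonians.** The classification is complete for quadratic forms at zero viscosity. Hamiltonians that are neither convex nor concave but have no saddle point, such as non-convex ones in one variable, are not covered.

**Training.** The results show which fixed equations have initial-value problems rich enough to contain all deep networks. They do not determine which datum gradient descent selects.
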